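# Exact Minimax Regret for Linear and Mean-Covariance Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds a portfolio of $d$ correlated options and sees only its total return. We determine the optimal regret to first order as $d\to\infty$, for Gaussian returns and weights of either sign. With known covariance and the Sharpe ratio as objective, the problem is the stochastic linear bandit on the unit ball. We show that the best regret curves of adaptive algorithms are those of a one-dimensional deterministic control problem, which we solve. The minimax regret is $(\kappa+o(1))d\sqrt T$ for an explicit constant $\kappa\approx1.0935$. If the horizon is unknown, the optimal constant is $\sqrt2$. For the mean-covariance utility with risk aversion $\rho$ and Sharpe ratios at most $B\le1$, the minimax regret is $(1+o(1))\frac d{2\rho}(\sqrt{d^2+B^2T}-d)$. Both fixed-horizon results persist under unknown covariance when the signal is weak and the horizon is long. We also find the Bayes-optimal regret for centered Gaussian priors of large effective rank, and the exact regret of Thompson sampling under an isotropic prior.

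## 1 Introduction

The multi-armed bandit is the standard model of learning from one's own decisions. Its risk-aware versions penalize variable rewards as well as low ones [20, 21]. Du, Wang, Fang and Huang [5] added correlation through Continuous Mean-Covariance Bandits (CMCB), in which an action is a portfolio of $d$ options. Their hardest setting is full-bandit feedback, where only the total return is seen. For this setting they proved $\tilde O(T^{2/3})$ regret with an explore-then-exploit algorithm, and asked for an adaptive algorithm and a lower bound.

Behind these questions lies a more basic one. What does it cost to learn a portfolio from its own returns, and how should one explore in order to pay no more? Bounds on the order of the regret cannot answer this. Even with known covariance, maximizing the Sharpe ratio is a linear bandit on an ellipsoid, where very different strategies all have regret of order $d\sqrt T$.

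We answer the question in high dimension. The key fact is that the part of an action that earns reward lies in a subspace of negligible dimension, and so teaches the learner almost nothing. Every algorithm is therefore limited by a single function of time, the fraction of its risk that it spends on exploration.

Our contributions are as follows.

- **Attainable regret curves.** Each exploration schedule determines a regret curve. One algorithm realizes any given curve, and every algorithm is bounded below by one of them (Theorems 1 and 2).
- **Minimax regret of the linear bandit on the ball.** It is $(\kappa+o(1))d\sqrt T$, where
$$\kappa^2=\max_{0<\alpha<\pi/2}2(1-\sin\alpha)\big(\sin\alpha\tan^2\alpha+\alpha\sec\alpha-\sin\alpha\big).\tag{1}$$
The optimal algorithm does not need to know the signal strength.
- **Unknown horizon.** The optimal constant rises to $\sqrt2$, and a James–Stein exploration rule attains it (Theorems 3 and 4).
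- **Mean-covariance utility.** We give its minimax regret at every horizon (Theorems 5 and 6). We also give conditions under which the covariance can be learned at no first-order cost (Theorem 7).
- **Bayesian regret.** A water-filling formula describes the effect of an arbitrary covariance matrix (Theorem 8). Thompson sampling exceeds the optimum by a factor that tends to $\sqrt2$ as the signal grows (Theorem 9).

Our model allows short positions, whereas [5] restricts the weights to the simplex. We do not obtain exact constants under that restriction. All proofs are in the appendix.

## 2 Related Work

**(Risk-aware and Convex Bandits)** Mean-variance bandits with finitely many arms are studied in [20, 21], and correlated portfolios in [5]. Two plays of a portfolio give an unbiased estimate of its mean-covariance utility, which links CMCB to convex bandits. For those, the regret is $\tilde O(d^{3/2}\sqrt T)$ [2, 6, 14], and unknown curvature can force regret of order $d^{4/3}\sqrt T$ [18]. These results concern rates.

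**(Linear Bandits)** The order $d\sqrt T$ goes back to Dani et al. [3] and, for the ball, to Rusmevichientong and Tsitsiklis [19]; see also [15, Chapter 24]. Deshpande and Montanari [4] treat high-dimensional Gaussian priors up to constants. The closest work is that of Zhang, Hadiji and Combes [22], who determine the minimax regret on ellipsoids within a universal factor.

We borrow one idea from each of the last three papers. The lower bound of [19] measures exploration orthogonally to the final posterior mean, and ours does so at many times at once. The algorithm of [4] mixes a greedy direction with an orthogonal perturbation. The algorithm of [22] begins by estimating the norm of the parameter.

**(Exact Constants)** Our results are bandit counterparts of Pinsker's theorem in estimation [17]. For finitely many arms, weak-signal limits are diffusion problems [13], whose minimax values are found numerically [1]. Exact prices are known for explore-then-commit with two arms [7] and for an unknown horizon with two experts [9]. To our knowledge, the minimax constant of the linear bandit on the ball was not previously known, with or without knowledge of the horizon.

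## 3 CMCB with Full-Bandit Feedback

There are $d\ge2$ options with i.i.d. returns $\theta_t\sim\mathcal N(\theta^*,\Sigma^*)$, where $\Sigma^*\succ0$. At timestep $t$ the learner picks $w_t\in\mathbb R^d\setminus\{0\}$ and observes $w_t^\top\theta_t$. We consider two objectives:
$$\text{(CMCB-SR)}\quad f(w)=\frac{w^\top\theta^*}{\sqrt{w^\top\Sigma^*w}},\qquad\quad\text{(CMCB-MC)}\quad f(w)=w^\top\theta^*-\rho\,w^\top\Sigma^*w .$$
The second, with $\rho>0$, is the utility of [5]. The regret is $R_T=\sum_{t\le T}\mathbb E[\sup f-f(w_t)]$.

The covariance is known except in Section 7. Put $\mu=(\Sigma^*)^{-1/2}\theta^*$ and $S=\|\mu\|$, which is the largest Sharpe ratio. Let $x_t$ be the unit vector in the direction of $(\Sigma^*)^{1/2}w_t$. After rescaling, the feedback is
$$y_t=\langle x_t,\mu\rangle+\xi_t,\qquad\xi_t\sim\mathcal N(0,1).$$
With $z_t=2\rho(\Sigma^*)^{1/2}w_t$, the two regrets are
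$$\text{(SR)}\quad R_T=\mathbb E\sum_{t\le T}\big(S-\langle x_t,\mu\rangle\big),\qquad\quad\text{(MC)}\quad R_T=\frac1{4\rho}\,\mathbb E\sum_{t\le T}\|z_t-\mu\|^2 .$$
Our lower bounds for CMCB-SR allow $\|x_t\|\le1$. The results therefore hold for the standard linear bandit on the unit ball and, by a change of coordinates, on any centered ellipsoid.

**Notations.** $C$ and $c$ are positive absolute constants that may change between lines. The standard basis is $e_1,\dots,e_d$, and matrix norms are operator norms. We write $\bar z=z/\|z\|$, and take $\bar0$ to be an independent uniform unit vector.

## 4 CMCB with the Sharpe Ratio Objective (CMCB-SR)

A *schedule* is a measurable function $u:[0,1]\to[0,1]$, and $U(r)=\int_0^ru$. For $s>0$ define
$$\phi(\tau)=\sqrt{\frac\tau{1+\tau}},\qquad\ell_r(s,u)=\int_0^r\Big(1-\sqrt{1-u}\;\phi(s^2U)\Big),\qquad g(s)=s\inf_u\ell_1(s,u).$$
The parameter $s$ stands for the normalized signal $S\sqrt T/d$. Then $\phi(s^2U)$ is the correlation of the learner's estimate with $\mu$, and $\sqrt{1-u}$ is the weight placed on that estimate.

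**Proposition 1 (Optimal Schedule).** *For $p=\sin\alpha\in[0,1)$, let $\Psi(p)=\frac12(\sin\alpha\tan^2\alpha+\alpha\sec\alpha-\sin\alpha)$. Then*
$$g(s)=\min_{0\le p<1}\big\{(1-p)s+\Psi(p)/s\big\}.$$
*With $p$ the minimizer, an optimal schedule is $u^s(r)=\tau'(s^2r)$, where*
$$\tau(0)=0,\qquad\tau'=\frac{2q}{p+q},\qquad q=\sqrt{p^2-\phi(\tau)^2}.\tag{2}$$
*The maximum of $g$ is the constant $\kappa>1$ of (1), and $g(s)\to1$ as $s\to\infty$.*

Let $s_*$ be a maximizer of $g$. Numerically, $\kappa\approx1.0935$ and $s_*\approx16.7$.

### 4.1 Algorithm for CMCB-SR

The building block is a sweep of $d$ timesteps. It stays close to a unit vector $a$ and returns an isotropic Gaussian measurement of $\mu$.

> **Sweep$(a,u)$.** Choose an orthonormal basis $b_1,\dots,b_d$ with sum $\sqrt d\,a$, and put $v=\sqrt{1-u+u/d}$.
> 1. Play $x_i=va+\sqrt u\,(b_i-a/\sqrt d)$ for $i=1,\dots,d$, and observe $y_i$.
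> 2. If $u=0$, return $0$. Otherwise let $V=\sum_ix_ix_i^\top$, and return $uV^{-1}\sum_ix_iy_i$ plus an independent $\mathcal N(0,uI-u^2V^{-1})$ vector.

> **Follow$(u)$.** Start with $Y=0$. For $k=1,2,\dots$, let $u_k$ be the average of $u$ over $((k-1)d/T,\,kd/T]$, taking $u=0$ beyond $1$. Add the output of Sweep$(\bar Y,u_k)$ to $Y$.

> **Algorithm 1: SR-Taper.** Let $\varepsilon=d^{-1/6}$. Halt whenever timestep $T$ is completed.
> 1. In epoch $k=0,1,\dots$, play each $e_i$ a total of $2n_k$ times, where $n_k=2^k$. Split these data in half to form two empirical means of $\mu$, and let $Q_k$ be their inner product.
> 2. Leave step 1 as soon as $Q_k\ge\varepsilon^2T/n_k^2$, and set $\hat s=\sqrt{Q_kT}/d$.
> 3. Run Follow$(u^{\hat s})$.

**Theorem 1 (Upper Bound for CMCB-SR).** *For every $\mu\ne0$, with $s=S\sqrt T/d$:*

*(i) Follow$(u)$ has $R_t\le(1+Cd^{-1/2})\,ST\,\ell_{t/T}(s,u)+CSd$ for all $t\le T$.*

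*(ii) SR-Taper has $R_T\le\big(g(s)+Cd^{-1/6}\big)d\sqrt T+CSd$.*

**Remark 1.** The optimal schedule lowers exploration continuously from $1$ to $0$ and then commits. At $s=s_*$ this takes about 19% of the horizon. A schedule that jumps from $1$ to $0$ at time $r$ has $s\ell_1=s[1-(1-r)\phi(s^2r)]$. The minimum of this over $r$ tends to $\sqrt2$ as $s\to\infty$, so abrupt switching is not minimax optimal.

### 4.2 Lower Bound for CMCB-SR

**Theorem 2 (Lower Bound for CMCB-SR).** *Let $T\ge d$, $B>0$ and $s=B\sqrt T/d$. There is a prior on $\{\|\mu\|\le B\}$ with the following property. For every algorithm there is a schedule $u$ such that the regret, averaged over the prior, satisfies*
$$R_t\ge BT\big(\ell_{t/T}(s,u)-Cd^{-1/6}\big)\qquad\text{for all }t\le T.$$

*Proof sketch.* Cut time into about $\sqrt d$ blocks. The expected reward of an action depends only on its component along the posterior mean at the end of its block. These posterior means span about $\sqrt d$ dimensions. The rewarding components carry no information about the remaining dimensions, and a Cramér–Rao bound on those dimensions limits the length of the posterior mean. ∎

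**Corollary 1 (Minimax Regret).** *For $T\ge d$, the minimax regret $R_T^*(B)$ over $\{\|\mu\|\le B\}$ satisfies*
$$\bigg|\frac{R^*_T(B)}{d\sqrt T}-\max_{0<s\le B\sqrt T/d}g(s)\bigg|\le C\Big(d^{-1/6}+\frac B{\sqrt T}\Big).$$
*In particular, $R_T^*(1)=\big(\kappa+O(d^{-1/6})\big)d\sqrt T$ uniformly over $T\ge s_*^2d^2$.*

*Proof.* The upper bound is Theorem 1(ii). The maximum is attained at some $s\le s_*$. For the lower bound, apply Theorem 2 with radius $sd/\sqrt T$. ∎

**Remark 2.** The hardest instances have $S\approx16.7\,d/\sqrt T$. Since $g(\infty)=1<\kappa$, an analysis that fixes $\mu$ and lets $T\to\infty$ misses the worst case.

## 5 CMCB-SR with Unknown Horizon

### 5.1 Algorithm for Unknown Horizon

Algorithm 2 sets the exploration level to about $d/\|X\|^2$, where $X$ is the current estimate scaled to unit noise. This is essentially the fraction by which the James–Stein estimator [10] shrinks $X$.

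> **Algorithm 2: SR-Stein.** Let $K=\lceil d^{1/3}\rceil$.
> 1. In stage $0$, run Sweep$(e_1,1)$ $K$ times, and let $Y$ be the sum of the outputs.
> 2. In stage $j=1,2,\dots$, set $a=\bar Y$, $A_j=\|Y\|^2/(Kj)$ and $N_j=\lceil K\max(1,A_j/d)\rceil$. Run Sweep$(a,K/N_j)$ $N_j$ times and add the outputs to $Y$.

**Theorem 3 (Upper Bound for Unknown Horizon).** *SR-Stein has $R_T\le(\sqrt2+Cd^{-1/3})\,d\sqrt T$ for all $T\ge1$ and all $\|\mu\|\le1$.*

### 5.2 Lower Bound for Unknown Horizon

**Theorem 4 (Lower Bound for Unknown Horizon).** *If one algorithm has $R_T\le\beta d\sqrt T$ for all $T\ge1$ and all $\|\mu\|\le1$, then $\beta\ge\sqrt2-C/\ln d$.*

**Remark 3.** In high dimension, not knowing the horizon costs a factor $\sqrt2/\kappa\approx1.29$.

## 6 CMCB with the Mean-Covariance Objective (CMCB-MC)

Suppose that $S\le B$ for a known $B\le1$. Put
$$s=\frac{B\sqrt T}d,\qquad\tau_*=\sqrt{1+s^2}-1,\qquad\mathcal V=\frac{d^2\tau_*}{2\rho}=\frac d{2\rho}\Big(\sqrt{d^2+B^2T}-d\Big).$$

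### 6.1 Algorithm for CMCB-MC

> **Algorithm 3: MC-Shrink.** Let $n=\lceil\tau_*d/B^2\rceil$. Play each $z=(B/d)e_i$ exactly $n$ times and form the empirical mean $\hat\mu$. From then on, play $z=\frac{nB^2}{nB^2+d}\,\hat\mu$.

**Theorem 5 (Upper Bound for CMCB-MC).** *For all $T\ge1$ and $S\le B$, MC-Shrink has $R_T\le(1+C/d)\,\mathcal V$.*

### 6.2 Lower Bound for CMCB-MC

**Theorem 6 (Lower Bound for CMCB-MC).** *For all $T\ge1$, every algorithm has $R_T\ge(1-Cd^{-1/3})\,\mathcal V$ on some instance with $S\le B$.*

**Remark 4.** For this utility, explore-then-exploit with shrinkage is optimal among all adaptive algorithms, in contrast with Remark 1. The reason is that the learner also chooses the size of its position. Its gain is then proportional to $1-u$ rather than $\sqrt{1-u}$, so mixing exploration with exploitation has no advantage.

## 7 CMCB with Unknown Covariance

Now the learner knows only that $\chi^{-1}I\preceq\Sigma^*\preceq I$. Let $L=1+\lceil\log_2\chi\rceil$. We estimate the covariance from portfolios on pairs of coordinates, as in [5], and precondition recursively, as in [12].

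> **Algorithm 4: Whiten.** Let $n=\lceil\sqrt{T/d}\rceil$ and $W=I$. Repeat the following $L$ times.
> 1. For $i\le j$, play each nonzero vector $W^\top(e_i\pm e_j)$ a total of $2n$ times. Estimate its variance by $\hat v^\pm_{ij}$, the average of half the squared differences of $n$ disjoint pairs of returns. Set $\hat v^-_{ii}=0$.
> 2. Form the symmetric matrix $\hat M$ with $\hat M_{ij}=(\hat v^+_{ij}-\hat v^-_{ij})/4$.
> 3. Obtain $A$ from $\hat M$ by raising all eigenvalues below $1/8$ to $1/8$. Replace $W$ by $A^{-1/2}W$.

For CMCB-MC, the portfolios in step 1 are scaled to length $B/(2\rho)$ and the feedback is scaled back. After Whiten, the learner runs SR-Taper with $w=W^\top x$, or MC-Shrink with $w=W^\top z/(2\rho)$.

**Theorem 7 (Upper Bound for Unknown Covariance).** *Let $S\le B$, and suppose that $\omega=L\big(B\sqrt d+d^{3/2}/\sqrt T\big)\le c$. Then*
$$\text{(SR)}\ \ R_T\le\big(g(S\sqrt T/d)+Cd^{-1/6}+C\sqrt\omega\big)d\sqrt T,\qquad\text{(MC)}\ \ R_T\le(1+C/d+C\sqrt\omega)\,\mathcal V .$$

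**Remark 5.** Our lower bounds remain valid when the covariance is unknown. Hence the minimax values of Sections 4 and 6 are unchanged as $d\to\infty$ and $\omega\to0$. When $T\gg L^2d^3$, this range includes the hardest signal level $s_*d/\sqrt T$. It is the regime of frequent trading, where covariances are much easier to estimate than means [16].

## 8 Bayesian Regret and Comparison with Thompson Sampling

We return to CMCB-SR with known covariance, and let $\theta^*\sim\mathcal N(0,\Gamma_0)$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $(\Sigma^*)^{-1}\Gamma_0$. Put $B^2=\sum_i\lambda_i$, $d_{\rm eff}=B^2/\lambda_1$, and
$$\Phi(N)=\max\Big\{\sum_i\frac{\lambda_i^2n_i}{1+\lambda_in_i}\;:\;n_i\ge0,\ \sum_in_i=N\Big\}.$$
The maximizer is the water-filling allocation $n_i=(\nu-1/\lambda_i)_+$ for a suitable level $\nu$.

**Theorem 8 (Bayes-Optimal Regret).** *If $B\le1$ and $T\ge d_{\rm eff}$, the smallest Bayesian regret is within $CBT\,d_{\rm eff}^{-1/4}$ of*
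$$T\,\inf_u\int_0^1\Big(B-\sqrt{(1-u)\,\Phi(TU)}\Big).$$

**Remark 6.** This gives the leading term whenever $d_{\rm eff}\to\infty$ and the regret is a nonvanishing fraction of $BT$. If the means are i.i.d. under the prior, exploration begins with the least volatile eigenportfolios of $\Sigma^*$, and the others enter as the water level rises. If all $\lambda_i$ are equal, the formula is $g(s)d\sqrt T$ with $s=B\sqrt T/d$.

**Theorem 9 (Regret of Thompson Sampling).** *Fix $s>0$, and let $\mu\sim\mathcal N(0,I/d)$ and $T=\lceil s^2d^2\rceil$. As $d\to\infty$, the Bayesian regret of Thompson sampling with this prior, divided by $d\sqrt T$, tends to $(\sqrt{1+2s^2}-1)/s$.*

The table evaluates the two limiting formulas for $R_T/(d\sqrt T)$.

| $s$ | 1 | 2 | 5 | 16.7 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Optimal, $g(s)$ | 0.636 | 0.863 | 1.040 | 1.094 | 1.062 | 1 |
| Thompson sampling | 0.732 | 1.000 | 1.228 | 1.356 | 1.404 | $\sqrt2$ |

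## 9 Conclusion and Future Work

In high dimension, learning a portfolio from its own returns reduces to choosing one exploration schedule. This reduction gives the exact minimax, horizon-free and Bayesian regret, along with algorithms that attain them.

Several questions are left open. Our error terms decay slowly in $d$, and we have not optimized them. We have not treated non-Gaussian returns, simplex constraints, or unknown covariance outside the range of Theorem 7.

# Appendix

The regret of each timestep is nonnegative, so cutting a procedure short can only lower its regret. We use this without further comment. The history up to timestep $t$, including the learner's randomization, is $\mathcal F_t$.

## A Technical Lemmas

**Lemma 1 (Scaling).** *For $\lambda\ge1$ we have $1-\phi(\tau/\lambda)\le\lambda(1-\phi(\tau))$. Moreover, if $\Lambda=\max(s/s',s'/s)$, then $s\,\ell_1(s,u)\le\Lambda s'\ell_1(s',u)$ for every $u$, and $g(s)\le\Lambda g(s')$.*

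*Proof.* We have $1-\phi(\tau)=F(1/\tau)$, where $F(x)=1-(1+x)^{-1/2}$ is concave and $F(0)=0$. This gives the first claim. If $s\ge s'$, then $\ell_1(s,u)\le\ell_1(s',u)$. If $s<s'$, the first claim and the identity
$$1-v\phi=(1-v)+v(1-\phi)\tag{3}$$
give $\ell_1(s,u)\le\Lambda^2\ell_1(s',u)$. In either case the second claim follows. ∎

For use in Theorem 7, call the noise *$\delta$-accurate* if, given the past and $x_t$, we have $\xi_t\sim\mathcal N(0,x_t^\top Mx_t)$ for a fixed matrix $M$ with $\|M-I\|\le\delta\le1/2$. The model of Section 3 has $\delta=0$.

**Lemma 2 (Sweeps).** *Let the noise be $\delta$-accurate.*

*(i) Sweep$(a,u)$ plays unit vectors with average $va$. Given the past, its output is $\mathcal N(u\mu,u\Gamma)$ for some $\Gamma$ with $\|\Gamma-I\|\le\delta$.*

*(ii) Let $Y$ be the sum of the outputs of sweeps whose levels $u_k$ are deterministic and sum to $n$. Then*
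$$\mathbb E\big[1-\langle\bar Y,\bar\mu\rangle\big]\le(1+C\delta+Cd^{-1/2})\big(1-\phi(nS^2/d)\big).$$

*Proof.* (i) The vectors $b_i-a/\sqrt d$ are orthogonal to $a$, have squared length $1-1/d$, and sum to zero. Their outer products sum to $I-aa^\top$. Hence $\|x_i\|=1$ and
$$V=dv^2aa^\top+u(I-aa^\top)\succeq uI .$$
The vector $uV^{-1}\sum_ix_iy_i$ is Gaussian with mean $u\mu$. Its covariance lies between $(1-\delta)u^2V^{-1}$ and $(1+\delta)u^2V^{-1}$. Since $u^2V^{-1}\preceq uI$, the claim follows.

(ii) The case $n=0$ is immediate. Otherwise write the $k$-th output as $u_k\mu+\sqrt{u_k}\,\Gamma_k^{1/2}G_k$, where $G_k$ is standard normal and independent of the past. Then $Y/\sqrt n=X+D$, where
$$X\sim\mathcal N(\sqrt n\mu,I),\qquad D=n^{-1/2}\sum_k\sqrt{u_k}\,(\Gamma_k^{1/2}-I)G_k .$$
The terms of $D$ are martingale differences, so $\mathbb E\|D\|^2\le\delta^2d$.

We use a standard identity [11, Appendix B]. If $X\sim\mathcal N(b,I_d)$, then $\mathbb E[XF(\|X\|^2)]=b\,\mathbb EF(Z)$, where $Z$ is noncentral chi-square with $d+2$ degrees of freedom and mean $d+2+\|b\|^2$. Put $\nu=nS^2$. Taking $F(x)=x^{-1/2}$ and applying Jensen's inequality gives
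$$\mathbb E\langle\bar X,\bar\mu\rangle\ge\phi\big(\nu/(d+2)\big).$$
Let $\eta=1-\phi(\nu/d)$, so that $\eta\ge d/(2(\nu+d))$. By Lemma 1, $\mathbb E\|\bar X-\bar\mu\|^2\le2(1+2/d)\eta$.

The variable $\|X\|^2$ has mean $\nu+d$ and variance at most $4(\nu+d)$. It is therefore below half its mean with probability at most $16/(\nu+d)$. Since $\|\bar Y-\bar X\|\le\min(2,\,2\|D\|/\|X\|)$,
$$\mathbb E\|\bar Y-\bar X\|^2\le\frac{8\delta^2d+64}{\nu+d}\le C(\delta^2+1/d)\,\eta .$$
The triangle inequality in $L^2$ completes the proof, because $1-\langle\bar Y,\bar\mu\rangle=\frac12\|\bar Y-\bar\mu\|^2$. ∎

The next lemma is a van Trees inequality [8] applied to the posterior. This allows the projection to depend on the data. Define the prior
$$\pi_B(\mu)\propto\big(1-\|\mu\|^2/B^2\big)_+^b,\qquad b=\lceil d^{2/3}\rceil+4 .$$

**Lemma 3 (Posterior Variance).** *Let the prior $\pi$ be $\pi_B$ or a nondegenerate Gaussian, and put $\iota=-\operatorname{tr}\nabla^2\ln\pi$. Let $m=\mathbb E[\mu\mid\mathcal F_t]$, and let $\Pi$ be an $\mathcal F_t$-measurable orthogonal projection. Then*
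$$\mathbb E\big[\|\mu-m\|^2\mid\mathcal F_t\big]\ge\frac{(\operatorname{tr}\Pi)^2}{\sum_{i\le t}\|\Pi x_i\|^2+\mathbb E[\iota(\mu)\mid\mathcal F_t]}.$$
*Under $\pi_B$, both $\mathbb E[1-\|\mu\|^2/B^2]$ and $\mathbb E|B^2\iota(\mu)/d^2-1|$ are at most $Cd^{-1/3}$.*

*Proof.* The posterior density $p$ satisfies $-\nabla^2\ln p=\sum_ix_ix_i^\top-\nabla^2\ln\pi$. It is either Gaussian or $C^2$ with compact support, so integration by parts leaves no boundary terms. Conditionally on $\mathcal F_t$,
$$\mathbb E\langle\mu-m,\Pi\nabla\ln p\rangle=-\operatorname{tr}\Pi,\qquad\mathbb E\|\Pi\nabla\ln p\|^2=\mathbb E\operatorname{tr}(-\Pi\nabla^2\ln p)\le\sum_i\|\Pi x_i\|^2+\mathbb E\iota .$$
The inequality uses the log-concavity of $\pi$. Cauchy–Schwarz gives the first claim.

Under $\pi_B$, the variable $D=1-\|\mu\|^2/B^2$ has law $\mathrm{Beta}(b+1,d/2)$. Thus
$$\mathbb ED\le Cd^{-1/3},\qquad\mathbb ED^{-1}=\frac{b+d/2}b,\qquad\mathbb ED^{-2}\le\frac{(b+d/2)^2}{b(b-1)}.$$
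Differentiation gives
$$\frac{B^2\iota}{d^2}=\frac{2b}{dD}+\frac{4b(1-D)}{d^2D^2}.$$
The first term has mean $1+2b/d$ and variance at most $C/b$. The second is nonnegative with mean at most $C/b$. ∎

## B Proof for CMCB-SR

### B.1 Proof of Proposition 1

Given $u$, put $\tau(h)=s^2U(h/s^2)$ and $v=\sqrt{1-\tau'}$. Then $s^2\ell_1(s,u)=\int_0^{s^2}(1-v\phi(\tau))\,dh$.

Let $p=\phi(\tau(s^2))=\sin\alpha$, $q=\sqrt{p^2-\phi(\tau)^2}$ and $\psi=(p+q)/2$. We have $\phi^2=4\psi(p-\psi)$, so for $p>0$,
$$1-v\phi=(1-p)+\psi\tau'+\psi\Big(v-\frac\phi{2\psi}\Big)^2.\tag{4}$$
Changing variables from $\tau$ to $q$ gives $|d\tau|=2q(\cos^2\alpha+q^2)^{-2}dq$, and hence
$$\int_0^{\tan^2\alpha}q\,d\tau=\alpha\sec\alpha-\sin\alpha,\qquad\int_0^{\tan^2\alpha}\frac{d\tau}q=\frac{\sin\alpha}{\cos^2\alpha}+\frac\alpha{\cos^3\alpha}.$$
The first integral shows that $\int\psi\,d\tau=\Psi(p)$. Integrating (4) gives $s^2\ell_1(s,u)\ge(1-p)s^2+\Psi(p)$, which also holds when $p=0$.

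The square in (4) vanishes exactly when (2) holds. By the second integral, the solution of (2) reaches $\tan^2\alpha$ at time
$$h_\alpha=\tan^2\alpha+\frac{\alpha\sin\alpha}{2\cos^3\alpha},$$
and it stays there afterwards. Differentiation gives $\Psi'(p)=h_\alpha+\sin^2\alpha/\cos^4\alpha$, which increases from $0$ to $\infty$. So $\Psi$ is convex, and the minimizing $p$ satisfies $s^2=\Psi'(p)>h_\alpha$. The solution of (2) therefore finishes in time and attains the bound.

The function $4(1-p)\Psi(p)$ is the one maximized in (1). It vanishes at $p=0$, tends to $1$ as $p\to1$, and exceeds $1.19$ at $\alpha=1.3$. It thus has an interior maximizer $p_*$, and $\kappa>1$.

For any $s$, choose $p$ with $\Psi(p)/(1-p)=s^2$. This gives $g(s)\le2\sqrt{(1-p)\Psi(p)}\le\kappa$. At $p_*$ we have $\Psi'(p_*)=\Psi(p_*)/(1-p_*)$. If $s^2$ is this common value, then $p_*$ is the minimizer and $g(s)=\kappa$.

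Finally, $g(s)\ge2\sqrt{(1-p)\Psi(p)}$ at the minimizing $p$. Both choices of $p$ tend to $1$ as $s\to\infty$, so $g(s)\to1$. ∎

### B.2 Proof of Theorem 1

We allow $\delta$-accurate noise, and prove both parts with $C\delta$ added to the error terms $Cd^{-1/2}$ and $Cd^{-1/6}$.

**Part (i).** Let $\phi_k=\phi(s^2U(kd/T))$. By Lemma 2, identity (3) and $v\ge\sqrt{1-u_k}$, sweep $k$ has regret at most
$$(1+C\delta+Cd^{-1/2})\,dS\,\big(1-\sqrt{1-u_k}\,\phi_{k-1}\big).$$
By Jensen's inequality, the average of $\sqrt{1-u}\,\phi(s^2U)$ over the $k$-th interval is at most
$$\sqrt{1-u_k}\,\phi_k\le\sqrt{1-u_k}\,\phi_{k-1}+(\phi_k-\phi_{k-1}).$$
The increments $\phi_k-\phi_{k-1}$ sum to at most $1$, and an unfinished sweep costs at most $2dS$. Summing over $k$ proves (i).

**Part (ii).** If $s<\varepsilon$, then $R_T\le2ST\le2\varepsilon d\sqrt T$. Assume $s\ge\varepsilon$, and put
$$\sigma_k=\varepsilon\sqrt T/n_k,\qquad r_k=S/\sigma_k,\qquad\zeta_k=(Q_k-S^2)/\sigma_k^2 .$$
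Thus $r_k$ doubles in each epoch, and step 1 ends when $r_k^2+\zeta_k\ge1$.

The estimate $Q_k$ is unbiased for $S^2$, with variance at most $3(d/n_k^2+S^2/n_k)$. An epoch that can be completed has $n_kd\le T$. For such an epoch,
$$\mathbb E\zeta_k^2\le3r_k^2\Big(\frac1{\varepsilon^2s^2d}+\frac{n_k}{\varepsilon^2T}\Big)\le6\varepsilon^2r_k^2 .$$
Let $P_k$ be the probability that epoch $k$ starts. If $k\ge1$ and $r_k>4$, starting requires $\zeta_{k-1}\le-\frac34r_{k-1}^2$, so $P_k\le C/r_k^2$. Epoch $k$ costs at most $4Sn_kd=4\varepsilon r_kd\sqrt T$. Hence step 1 costs at most $4Sd+C\varepsilon d\sqrt T$.

Suppose that step 1 ends at epoch $k$, and let $\Lambda=\max(s/\hat s,\hat s/s)$. Then
$$\Lambda-\frac1\Lambda=\frac{|\zeta_k|}{r_k\sqrt{r_k^2+\zeta_k}}\le\frac{|\zeta_k|}{r_k}.$$
We bound the contribution of each $k$ to the expectation of this quantity.

- If $r_k\le1/2$, ending requires $\zeta_k\ge3/4$. The contribution is at most $\frac43\mathbb E\zeta_k^2/r_k\le8\varepsilon^2r_k$.
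- If $r_k>1/2$, the contribution is at most $\sqrt6\,\varepsilon P_k$, because the epochs use independent data. These $P_k$ sum to at most $C$.

So $\mathbb E[\Lambda-1/\Lambda;\ \text{step 3 starts}]\le C\varepsilon$. By Lemma 1 and $g\le\kappa$,
$$s\,\ell_1(s,u^{\hat s})\le\Lambda g(\hat s)\le g(s)+\kappa(\Lambda-1/\Lambda).$$
Apply part (i) conditionally on step 1, and use $ST=sd\sqrt T$. ∎

### B.3 Proof of Theorem 2

Use the prior $\pi_B$. Let $J=\lceil\sqrt d\rceil$ and $t_j=\lfloor jT/J\rfloor$. Timestep $t$ belongs to block $j(t)=\lceil tJ/T\rceil$, so $t\le t_{j(t)}$. Let $m_j=\mathbb E[\mu\mid\mathcal F_{t_j}]$, and define
$$u_t=1-\mathbb E\langle x_t,\bar m_{j(t)}\rangle^2,\qquad u(r)=u_{\lceil rT\rceil}.$$

Let $\Pi_j$ project onto the orthogonal complement of $\bar m_1,\dots,\bar m_j$. Then $\operatorname{tr}\Pi_j\ge d-J$, and $\mathbb E\|\Pi_jx_t\|^2\le u_t$ for $t\le t_j$. Put $\tau_j=s^2U(t_j/T)$. Lemma 3 and Jensen's inequality give
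$$\mathbb E\|\mu-m_j\|^2\ge\frac{(d-J)^2}{TU(t_j/T)+\mathbb E\iota}\ge(1-Cd^{-1/3})\frac{B^2}{1+\tau_j}.$$
Therefore
$$\mathbb E\|m_j\|^2=\mathbb E\|\mu\|^2-\mathbb E\|\mu-m_j\|^2\le B^2\big(\phi(\tau_j)^2+Cd^{-1/3}\big).$$
For $j=j(t)$, the action $x_t$ is $\mathcal F_{t_j}$-measurable. By Cauchy–Schwarz,
$$\mathbb E\langle x_t,\mu\rangle=\mathbb E\langle x_t,m_j\rangle\le\sqrt{(1-u_t)\,\mathbb E\|m_j\|^2}\le B\sqrt{1-u_t}\,\phi(\tau_j)+CBd^{-1/6}.\tag{5}$$

If $\lceil rT\rceil=t$, then $t_{j(t)}/T\le r+1/J+1/T$. The function $r\mapsto\phi(s^2U(\min(r,1)))$ is nondecreasing with values in $[0,1]$. Shifting it by $1/J+1/T$ therefore changes it by at most that amount in $L^1$.

Sum (5) up to any timestep, and use $\mathbb E\|\mu\|\ge\mathbb E\|\mu\|^2/B\ge B(1-Cd^{-1/3})$. This gives the theorem. ∎

## C Proof for Unknown Horizon

### C.1 Proof of Theorem 3

If $S\sqrt T<d/2$, then $R_T\le2ST\le d\sqrt T$. Assume $S\sqrt T\ge d/2$.

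By Lemma 2(i), each stage adds to $Y$ an $\mathcal N(K\mu,KI)$ vector independent of the past. At the start of stage $j\ge1$ we can thus write
$$Y/\sqrt{Kj}=\sqrt{Kj}\,\mu+G_j,\qquad G_j\sim\mathcal N(0,I).$$
Put $\gamma_j=\langle G_j,\bar\mu\rangle$.

**Step (i): the cost of a stage.** Stage $j$ costs $dSN_j(1-vq)$, where $q=\langle a,\bar\mu\rangle$. We have
$$N_j\le(K+1)\max(1,A_j/d),\qquad1-v^2\le1/\max(1,A_j/d).$$
If $q\ge0$, then $1-vq\le\max(1-v^2,1-q^2)$ and $1-q^2\le\min(1,\|G_j\|^2/A_j)$. If $q<0$, then $A_j\le\|G_j\|^2$ and $|q|\le|\gamma_j|/\|G_j\|$. In both cases the cost is at most $(K+1)dS\,Z_j$, where
$$Z_j=\max\big(1,\|G_j\|^2/d\big)\big(1+|\gamma_j|/\|G_j\|\big).$$
The length and direction of $G_j$ are independent, so $(\mathbb EZ_j^2)^{1/2}\le1+Cd^{-1/2}$.

**Step (ii): the number of stages.** Stage $i\ge1$ lasts at least $KA_i\ge K(\sqrt{Ki}\,S+\gamma_i)^2$ timesteps. If stage $j+1$ starts by time $T$, the triangle inequality gives
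$$\Big(K\sum_{i\le j}\gamma_i^2\Big)^{1/2}\ge\frac{KSj}{\sqrt2}-\sqrt T .$$
Let $j_0=\sqrt{2T}/(KS)$ and $\eta=d^{-1/3}$. For $j\ge(1+\eta)j_0$, this forces
$$\frac1j\sum_{i\le j}\gamma_i^2\ge\frac{\eta^2KS^2j}8 .$$
By Jensen's inequality the left side has fourth moment at most $105$. The event therefore has probability at most $C(\eta^2KS^2j)^{-4}$. The square roots of these probabilities sum to at most
$$\frac{Cj_0}{(\eta^2KS^2j_0)^2}\le C\eta j_0,$$
because $KS^2j_0=S\sqrt{2T}\ge d/\sqrt2$.

**Step (iii): summation.** Apply Cauchy–Schwarz to these late stages. There are at most $(1+\eta)j_0+1$ earlier stages with positive index, and stage $0$ costs at most $2KdS$. Hence
$$R_T\le(1+C\eta)(K+1)dSj_0+CKdS\le(\sqrt2+Cd^{-1/3})\,d\sqrt T,$$
where the last step uses $S\le1$ and $\sqrt T\ge d/2$. ∎

### C.2 Proof of Theorem 4

We may assume that $d$ is large. Apply Theorem 2 with $B=1$ and $T=Hd^2$, where $H=\lfloor d^{1/7}\rfloor$. Put $\tau(h)=HU(h/H)$. For $0\le h\le H$,
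$$\int_0^h\Big(1-\sqrt{1-\tau'}\,\phi(\tau)\Big)\le\beta\sqrt h+CHd^{-1/6}+d^{-2}\le\beta\sqrt h+\tfrac12 .$$
By the AM–GM inequality, the integrand is at least $\frac12(\tau'+1/(1+\tau))$. With $y=1+\tau$, we get
$$y(h)+\int_0^h\frac1y\le2\beta\sqrt h+2 .$$
Multiply by $h^{-3/2}$, integrate over $[1,H]$, and exchange the order of integration:
$$2\beta\ln H+4\ge\int_1^H\Big(\frac y{h^{3/2}}+\frac{2(1-\sqrt{h/H})}{y\,h^{1/2}}\Big)dh\ge2\sqrt2\int_1^H\frac{1-\sqrt{h/H}}h\,dh\ge2\sqrt2(\ln H-2).$$
The middle step is AM–GM again. Thus $\beta\ge\sqrt2-5/\ln H$. ∎

## D Proof for CMCB-MC

For $N\ge0$ and $\tau=B^2N/d^2$, define
$$\mathcal L(N)=B^2\Big(N+\frac{T-N}{1+\tau}\Big)=d^2\Big((1+\tau)+\frac{1+s^2}{1+\tau}-2\Big).$$
Its minimum is $2d^2\tau_*=4\rho\mathcal V$, attained at $N_*=\tau_*d^2/B^2$.

### D.1 Proof of Theorem 5

An exploration step has $\|z-\mu\|^2\le(1+1/d)^2B^2$. Put $\lambda=nB^2/(nB^2+d)$. Each later step has
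$$\mathbb E\|z-\mu\|^2\le(1-\lambda)^2B^2+\frac{\lambda^2d}n=\frac{B^2}{1+nB^2/d}\le\frac{B^2}{1+\tau_*}.$$
There are at most $N_*+d$ exploration steps. Therefore
$$4\rho R_T\le(1+1/d)^2\big(\mathcal L(N_*)+B^2d\tau_*\big)\le(1+C/d)\,4\rho\mathcal V.\qquad∎$$

### D.2 Proof of Theorem 6

Use the prior $\pi_B$ and condition on $\mathcal F_T$. Let $m$, $P$, $Q$ and $\mathcal I$ be the conditional means of $\mu$, $\|\mu-m\|^2$, $\|\mu\|^2$ and $\iota(\mu)$, respectively. Put
$$N=\sum_{t\le T}\big(1-\langle x_t,\bar m\rangle^2\big)\le T .$$
Since $z_t$ is a multiple of $x_t$, and $Q=\|m\|^2+P$,
$$\mathbb E\Big[\sum_t\|z_t-\mu\|^2\,\Big|\,\mathcal F_T\Big]=\sum_t\|z_t-m\|^2+TP\ge\|m\|^2N+TP=QN+(T-N)P .$$
Lemma 3 with $\Pi=I-\bar m\bar m^\top$ gives $P\ge(d-1)^2/(N+\mathcal I)$.

Let $\gamma=\min\big(Q/B^2,\ d^2/(B^2\mathcal I)\big)\le1$. The right side above is at least
$$\gamma(1-1/d)^2\mathcal L(N)\ge\gamma(1-1/d)^2\,4\rho\mathcal V .$$
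Finally, $1-\gamma\le(1-Q/B^2)+|B^2\mathcal I/d^2-1|$. By Lemma 3 this has expectation at most $Cd^{-1/3}$. ∎

## E Proof for Unknown Covariance

Write $M=W\Sigma^*W^\top$, and let $\delta=\|M-I\|$ at the end of Whiten.

**Lemma 4 (Accuracy of Whitening).** *If $\omega\le c$, then Whiten uses at most $4Ld^{3/2}\sqrt T$ timesteps, and $\mathbb E\delta^2\le Cd^{3/2}/\sqrt T$.*

*Proof.* The assumption gives $n\ge Ld/\omega$. Each pass uses $2nd^2$ timesteps, which proves the first claim.

Condition on the earlier passes and fix a unit vector $a$. Then $a^\top(\hat M-M)a$ is a weighted sum of independent centered $\chi^2_1$ variables. The weights have Euclidean norm at most $C\|M\|/\sqrt n$, and each is at most $C\|M\|/n$ in absolute value. Bernstein's inequality and a $1/4$-net of the sphere give
$$\Pr\big(\|\hat M-M\|>r\|M\|\big)\le2\cdot9^d\,e^{-n\min(r,r^2)/C}.\tag{6}$$

Call a pass *good* if $\|\hat M-M\|\le1/32$. In a good pass, $M\preceq\frac54A$ and $A\preceq M+\frac3{16}I$. The updated $M$ then has norm at most $5/4$. If its smallest eigenvalue was $\lambda$, it becomes at least
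$$\frac\lambda{\lambda+3/16}\ge\min(2\lambda,1/2).$$
After $L-1$ good passes, $\frac12I\preceq M\preceq\frac54I$. If the last pass is also good, then $A=\hat M$ and $\delta\le3\|\hat M-M\|$. In every case $\delta\le8^L$. By (6),
$$\mathbb E\delta^2\le Cd/n+64^L\cdot2L\,9^de^{-n/C}\le Cd/n$$
when $\omega$ is small enough. ∎

### E.1 Proof of Theorem 7

Let $s=B\sqrt T/d$. Lemma 4 gives
$$(1+s)\,\mathbb E\delta^2\le C\omega.\tag{7}$$
Condition on $W$ and put $\tilde\mu=W\theta^*$, so that $\|M^{-1/2}\tilde\mu\|=S$. The portfolio $W^\top x$ has return $\mathcal N(\langle x,\tilde\mu\rangle,x^\top Mx)$.

**CMCB-SR.** Whiten costs at most $8\omega d\sqrt T$. Afterwards, the regret of playing $x$ is
$$\frac S2\,\Big\|\overline{M^{1/2}x}-\overline{M^{-1/2}\tilde\mu}\Big\|^2 .$$
Suppose that $\delta\le1/2$. This regret is then at most $\frac S2\big(\|x-\tilde\mu/\|\tilde\mu\|\|+C\delta\big)^2$. Also, $\|\tilde\mu\|$ and $S$ agree within a factor $1+\delta$.

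Let $\tilde R$ be the regret of SR-Taper in the linear bandit with parameter $\tilde\mu$ and $\delta$-accurate noise. By the triangle inequality in $L^2$, the true conditional regret $R'$ satisfies
$$\sqrt{R'}\le\sqrt{(1+\delta)\tilde R}+C\delta\sqrt{BT}.$$
Section B.2, Lemma 1 and the bound $S\le d^{-1/2}$ now give
$$R'\le\Big(g(S\sqrt T/d)+Cd^{-1/6}+C\delta\sqrt{1+s}+C\delta^2s\Big)d\sqrt T .$$
This also holds for $\delta>1/2$, since $R'\le2BT=2sd\sqrt T$. Take expectations and use (7).

**CMCB-MC.** We have $4\rho\mathcal V\ge B^2T/(1+s)$. Each step of Whiten has regret at most $B^2/\rho$, so Whiten costs at most $16\omega\mathcal V$. Afterwards, $4\rho$ times the regret of playing $z$ is
$$\|M^{1/2}z-M^{-1/2}\tilde\mu\|^2\le\big(\sqrt{1+\delta}\,\|z-\tilde\mu\|+\delta B\big)^2 .$$
For any value of $\delta$, we have $\|\tilde\mu\|^2\le(1+\delta)B^2$, and the noise variances are at most $1+\delta$. The calculation of Section D.1 thus gives
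$$\mathbb E\sum_t\|z_t-\tilde\mu\|^2\le(1+\delta)(1+C/d)\,4\rho\mathcal V .$$
By the triangle inequality in $L^2$, the conditional regret is at most $(1+2\delta\sqrt{1+s})^2(1+C/d)\mathcal V$. Take expectations and use (7). ∎

## F Proof for Bayesian Regret

### F.1 Proof of Theorem 8

Rotate so that $\mu\sim\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_i)$. The function $\Phi$ is concave, nondecreasing and at most $B^2$.

We use the Gaussian Poincaré inequality in the following form: if a Gaussian vector has covariance at most $\lambda_1I$, its norm has variance at most $\lambda_1$. In particular, $B-\sqrt{\lambda_1}\le\mathbb E\|\mu\|\le B$.

**Lower bound.** Use the notation of Section B.3 with $J=\lceil\sqrt{d_{\rm eff}}\rceil$. Let $V=\sum_{t\le t_j}x_tx_t^\top$ and $V'=\Pi_jV\Pi_j$. The posterior covariance at time $t_j$ is $\Gamma=(\Lambda^{-1}+V)^{-1}$. Put $\Gamma'=(\Lambda^{-1}+V')^{-1}$.

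The matrix $\Gamma-\Gamma'=\Gamma(V'-V)\Gamma'$ has rank at most $2J$ and norm at most $\lambda_1$. Also, $\Gamma'_{ii}\ge1/(\lambda_i^{-1}+V'_{ii})$. Therefore
$$\mathbb E\|m_j\|^2=B^2-\mathbb E\operatorname{tr}\Gamma\le\mathbb E\,\Phi(\operatorname{tr}V')+2J\lambda_1\le\Phi\big(TU(t_j/T)\big)+2J\lambda_1 .$$
Insert this in the first inequality of (5) and sum as before. The total error is at most
$$T\sqrt{2J\lambda_1}+BT(1/J+1/T)+T\sqrt{\lambda_1}\le CBT\,d_{\rm eff}^{-1/4}.$$

**Upper bound.** Fix a schedule $u$. Group the timesteps in pairs, and let $u_k$ be the average of $u$ over the interval of pair $k$. Maintain precisions $n_i$, initially zero, and the posterior mean $m$ given only the differences of the two returns in each pair.

In pair $k$, choose the index $i$ that minimizes $\lambda_i^{-1}+n_i$. Let $m'$ be $m$ with coordinate $i$ set to zero. Let $a$ be the direction of $m'$, or a fixed unit vector orthogonal to $e_i$ if $m'=0$. Play
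$$\sqrt{1-u_k}\,a\pm\sqrt{u_k}\,e_i .$$
The difference of the two returns measures $\mu_i$ and increases $n_i$ by $2u_k$.

The precisions are deterministic, so $m$ is Gaussian with covariance at most $\Lambda$. Every coordinate with $n_i>0$ has $\lambda_i^{-1}+n_i$ within $2$ of the minimum over all coordinates. The water-filling allocation for $N=\sum_in_i$ therefore gives each coordinate at most $n_i+2$. Hence
$$\mathbb E\|m\|^2\ge\Phi(N)-2\sum_i\lambda_i^2\ge\Phi(N)-2\lambda_1 .$$
Deleting one coordinate loses at most $\lambda_1$, and so does the Poincaré inequality. Thus
$$\mathbb E\langle a,\mu\rangle=\mathbb E\|m'\|\ge\sqrt{\Phi(N)}-2\sqrt{\lambda_1}.$$
Sum over the pairs as in part (i) of Section B.2. The total reward is at least
$$T\int_0^1\sqrt{(1-u)\Phi(TU)}-2T\sqrt{\lambda_1}-CB.\qquad∎$$

### F.2 Proof of Theorem 9

Let $m_t$ and $\Gamma_t\preceq I/d$ be the posterior mean and covariance, and put $p_t=\mathbb E\operatorname{tr}\Gamma_t$. Thompson sampling plays $x_{t+1}=\bar\nu_t$, where $\nu_t\sim\mathcal N(m_t,\Gamma_t)$.

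Unconditionally, $\nu_t$ has the prior law, so $\mathbb E\|x_{t+1}-\nu_t\|^2\le2/d$. The regret of this step is therefore
$$1-\mathbb E\|m_t\|^2+O(d^{-1/2})=p_t+O(d^{-1/2}).$$
By the Sherman–Morrison formula,
$$d^{-2}\ge p_t-p_{t+1}=\mathbb E\frac{\|\Gamma_tx_{t+1}\|^2}{1+x_{t+1}^\top\Gamma_tx_{t+1}}\ge\mathbb E\operatorname{tr}\Gamma_t^3-Cd^{-5/2}\ge\frac{p_t^3}{d^2}-Cd^{-5/2}.$$
The linear interpolations of $h\mapsto p_{hd^2}$ are thus $1$-Lipschitz. Every subsequential limit $p$ has $p(0)=1$ and $p'\le-p^3$, so $p(h)\le(1+2h)^{-1/2}$.

For the reverse inequality, fix $t\le T$. Let $\Pi$ project onto the orthogonal complement of the vectors $m_{t'}$, where $t'\le t$ ranges over the multiples of $\lceil d^{3/2}\rceil$. Then $\operatorname{tr}\Pi\ge d-o(d)$.

For $i<t$, take the largest such $t'\le i$. Given $\mathcal F_i$, the vectors $\nu_i$ and $\mu$ have the same law, so
$$\mathbb E\|\Pi x_{i+1}\|^2\le\mathbb E\|x_{i+1}-m_{t'}\|^2=p_{t'}+O(d^{-1/2})=p_i+O(d^{-1/2}).$$
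Apply Lemma 3, with $\iota=d^2$, and Jensen's inequality. In the limit,
$$p(h)\ge\Big(1+\int_0^hp\Big)^{-1}\ge(1+2h)^{-1/2},$$
where the second step uses the upper bound on $p$. Hence $p(h)=(1+2h)^{-1/2}$, and
$$R_T/d^2\to\int_0^{s^2}p=\sqrt{1+2s^2}-1 .$$
Since $d\sqrt T/d^2\to s$, the theorem follows. ∎
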